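\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Subtour Elimination Constraints Imply Partition Function Constraints for the TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} prove that the subtour elimination linear program for the Traveling Salesman Problem (TSP) implies a semidefinite constraint based on the matrix-tree theorem. That constraint says that a Gaussian spin system has no larger a partition function on a fractional tour than on a cycle. Every spin system gives a convex constraint of this kind. We show that the subtour elimination constraints imply it for every completely positive interaction, and that these partition function constraints cut out exactly the subtour polytope. For solutions with bipartite support, the constraint holds for all interactions. With neither hypothesis, it holds after changing the length of the cycle by at most $2\log_2 n$. As consequences, we obtain a H\"older inequality with Schatten norms, and we show that a bipartite graph $G$ on $n$ vertices has $\hom(G,H)\leq \hom(C_n,H)$ for every graph $H$ if and only if the subtour linear program is feasible on $G$.
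\end{abstract}

\section{Introduction and Partition Functions}

The standard lower bound for the Traveling Salesman Problem (TSP) comes from the subtour elimination linear program. Its feasible region is the {\bf subtour polytope} $P_n$: the set of nonnegative weights $x\in\R^E$ on the complete graph $K_n=(V,E)$, $n\geq 3$, that give every vertex degree $2$ and every cut weight at least $2$. Nonlinear convex constraints have been proposed as another source of bounds, and the first question about any such constraint is whether it cuts off a point of $P_n$.

For two constraints from spectral graph theory, the answer is no. Goemans and Rendl \cite{GR} show this for the algebraic connectivity constraint of Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{CCK}. Gutekunst and Williamson \cite{GW}, using a theorem of Ok and Thomassen \cite{OT}, show it for the matrix-tree constraint
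\begin{equation}\label{eq:MT}
\det\left(L(x)_{-1}\right)\geq n
\end{equation}
of de Klerk, Pasechnik, and Sotirov \cite{KPS}. Here $L(x)_{-1}$ is the weighted Laplacian without its first row and column. In this paper we show that (\ref{eq:MT}) is one case of a general inequality that characterizes $P_n$.

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space of {\bf spins}. An {\bf interaction} is a symmetric, nonnegative, measurable function $W$ on $\Omega\times\Omega$. The {\bf partition function} of $W$ on edge weights $x\geq 0$ is
$$Z_x(W)=\int_{\Omega^V}\ \prod_{e=\{u,v\}\in E}W(\sigma_u,\sigma_v)^{x_e}\ \prod_{v\in V}d\mu(\sigma_v).$$
We write $W^j$ for the operator power, so that $W^{i+j}(a,b)=\int W^i(a,c)W^j(c,b)\,d\mu(c)$, and we put $\tr W^j=\int W^j(a,a)\,d\mu(a)$. Little is lost by taking $\Omega$ finite with counting measure, so that $W$ is a matrix.

Every Hamiltonian cycle has partition function $\tr W^n$, and $Z_x(W)$ is log-convex in $x$ by H\"older's inequality. Hence
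\begin{equation}\label{eq:PF}
Z_x(W)\leq \tr W^n
\end{equation}
is a valid convex constraint for the TSP, and it is tight at every tour. We call it the {\bf partition function constraint} of $W$. Constraint (\ref{eq:MT}) is the case $W(a,b)=e^{-(a-b)^2/2}$ on $\Omega=\R$, with one spin held fixed (see Remark \ref{rem:gauss}).

An interaction is {\bf completely positive} if $W(a,b)=\int_{\Omega'}B(a,c)B(b,c)\,d\mu'(c)$ for some $\sigma$-finite space $(\Omega',\mu')$ and measurable $B\geq 0$. For example, $W(a,b)=e^{\beta\langle a,b\rangle}$ on $\R^k$ is completely positive for every $\beta\geq 0$, by a Gaussian integral. Varying $\mu$ gives the ferromagnetic Ising, Potts, and $O(k)$ models with arbitrary single-spin weights. Nonnegative positive semidefinite matrices of order at most four are also completely positive \cite{MM}. Our main result is the following.

\begin{thm}\label{thm:main}
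For a nonnegative $x\in\R^E$, the following are equivalent:
\begin{enumerate}[(a)]
\item $x\in P_n$;
\item $Z_x(W)\leq \tr W^n$ for every completely positive interaction $W$.
\end{enumerate}
If the support of $x$ is bipartite, then they are also equivalent to:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $Z_x(W)\leq \tr W^n$ for every interaction $W$.
\end{enumerate}
\end{thm}

When both the interaction and the support are arbitrary, we do not know whether (\ref{eq:PF}) holds exactly. We prove it up to a logarithmic change in the length of the cycle.

\begin{thm}\label{thm:general}
For every $x\in P_n$ there is a probability distribution $p$ on the positive integers, with mean $n$ and supported on $\{j:|j-n|\leq 2\log_2 n-2\}$, such that every interaction $W$ satisfies
$$Z_x(W)\leq \prod_j\left(\tr W^j\right)^{p_j}.$$
\end{thm}

These theorems have two consequences outside the TSP. For the first, let $\|M\|_q$ be the Schatten norm of a matrix $M$, that is, the $\ell_q$ norm of its singular values.

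\begin{thm}\label{thm:holder}
Let $x\in P_n$. Set $q=n$ if the support of $x$ is bipartite, and $q=n+2-2\log_2 n$ otherwise. Let $\Omega_v$ be a finite set for each $v\in V$, and let $W_e$ be a nonnegative $\Omega_u\times\Omega_v$ matrix for each $e=\{u,v\}\in E$. Then
$$\sum_{\sigma\in\prod_v\Omega_v}\ \prod_{e=\{u,v\}\in E}W_e(\sigma_u,\sigma_v)^{x_e}\ \leq\ \prod_{e\in E}\|W_e\|_q^{x_e}.$$
\end{thm}

With $q=2$ this is the graph case of Finner's generalized H\"older inequality \cite{Fin} (see also Friedgut \cite{Fri}), which needs only the degree constraints. The inequality gets stronger as $q$ grows, and $2\times2$ identity matrices show that it fails for every $q>n$. Thus the subtour elimination constraints raise the exponent from $2$ to within $2\log_2 n$ of the best possible value, and to exactly that value for bipartite supports.

For the second consequence, let $\hom(G,H)$ be the number of homomorphisms from a simple graph $G$ to a finite graph $H$, which may have loops. Call an $n$-vertex graph $G$ {\bf subtour-feasible} if some $x\in P_n$ is supported on its edges. A Hamiltonian graph trivially satisfies $\hom(G,H)\leq\hom(C_n,H)$ for all $H$. For bipartite graphs, a fractional Hamiltonian cycle is exactly what is needed.

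\begin{thm}\label{thm:hom}
A bipartite graph $G$ on $n\geq 3$ vertices satisfies $\hom(G,H)\leq \hom(C_n,H)$ for every graph $H$ if and only if it is subtour-feasible. In particular, this property can be decided in polynomial time.
\end{thm}

Besides \cite{GW,OT}, the closest earlier work that we know of concerns network reliability. Lomonosov and Polesskii \cite{LP} and Lomonosov \cite{Lom} compare random edge failures in a graph of given edge connectivity with failures in a cycle. Through the random-cluster representation, their comparison gives (\ref{eq:PF}) for the ferromagnetic Potts model with no external field. Galvin and Tetali \cite{GT} and Sah, Sawhney, Stoner, and Zhao \cite{SSSZ} bound the partition functions of general spin systems in terms of vertex degrees; their extremal graphs are disjoint unions of cliques or bicliques, and connectivity plays no role. Mingo and Speicher \cite{MS} bound sums over $2$-edge-connected graphs by a product of operator norms times the dimension. Kopparty and Rossman \cite{KR} study the problem of deciding whether $\hom(G,H)\leq\hom(F,H)$ for all $H$, and solve it with a linear program when $F$ is chordal and $G$ is series-parallel.

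Section \ref{sec:prelim} collects the facts we need about the subtour polytope. In Section \ref{sec:main} we introduce a contraction step for partition functions and use it to prove Theorem \ref{thm:main}. Section \ref{sec:general} proves Theorem \ref{thm:general}, and Section \ref{sec:app} deduces Theorems \ref{thm:holder} and \ref{thm:hom}.

\section{Preliminaries}\label{sec:prelim}

Our proofs contract edges, so we state the subtour elimination constraints \cite{DFJ,HK} for multigraphs. Let $N=(U,F)$ be a loopless multigraph with $|U|\geq 3$. For $S\subset U$, let $\delta(S)$ be the set of edges leaving $S$. For $y\in\R^F$ and $A\subseteq F$, write $y(A)=\sum_{f\in A}y_f$. The polytope $P(N)$ is defined by
\begin{equation}\label{eq:SLP}
\begin{array}{ll}
y(\delta(v))=2, & v\in U,\\
y(\delta(S))\geq 2, & \emptyset\neq S\subsetneq U,\\
y_f\geq 0, & f\in F,
\end{array}
\end{equation}
and $P_n=P(K_n)$. The constraints for $u$, $v$, and $S=\{u,v\}$ show that the edges joining $u$ and $v$ have total weight at most $1$. When $|U|=3$, the degree constraints force this total to equal $1$. An edge with $y_f=1$ is a {\bf 1-edge}.

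Functions and integrals take values in $[0,\infty]$, with the conventions $0\cdot\infty=0$ and $t^0=1$ for all $t$. Tonelli's theorem therefore lets us integrate in any order. We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\int\prod_i g_i^{\lambda_i}\leq\prod_i\left(\int g_i\right)^{\lambda_i}\qquad\text{for } g_i\geq 0,\ \lambda_i\geq 0,\ \sum_i\lambda_i=1.
\end{equation}

Boyd and Pulleyblank \cite{BP} prove that every extreme point of $P_n$ has at least three 1-edges. We also need a 1-edge at points of one-dimensional faces, so we include a proof of the version that we use. It follows the standard uncrossing method (see Cornu\'ejols, Fonlupt, and Naddef \cite{CFN} and Jain \cite{Jain}).

\begin{lm}\label{lm:one}
Let $y\in P(N)$.
\begin{enumerate}[(i)]
\item If $y$ is an extreme point and $r\in U$, then $y$ has a 1-edge not incident to $r$.
\item If $y$ lies on a face of $P(N)$ of dimension at most one, then $y$ has a 1-edge.
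\end{enumerate}
\end{lm}

\begin{proof}
Delete the edges of weight zero, and let $d$ be the dimension of the smallest face containing $y$. Fix $r\in U$ and suppose that every 1-edge is incident to $r$. We will show that
\begin{equation}\label{eq:dim}
d\geq|\delta(r)|-1.
\end{equation}
Both parts follow, since $|\delta(r)|\geq 2$ always, and $|\delta(r)|\geq 3$ if there is no 1-edge.

Let $\mathcal T$ be the family of nonempty sets $S\subseteq U\setminus\{r\}$ with $y(\delta(S))=2$, and let $\chi_S\in\R^F$ be the indicator vector of $\delta(S)$. Every constraint of (\ref{eq:SLP}) that is tight at $y$ has coefficient vector $\chi_S$ for some $S\in\mathcal T$, so
$$d=|F|-\operatorname{rank}\{\chi_S:S\in\mathcal T\}.$$
Say that two sets overlap if they intersect and neither contains the other. Let $\mathcal L$ be a maximal subfamily of $\mathcal T$ with no overlapping pair.

We claim that the vectors $\chi_T$ with $T\in\mathcal L$ span $\chi_S$ for all $S\in\mathcal T$. If not, choose a counterexample $S$ that overlaps the fewest members of $\mathcal L$. By maximality, $S$ overlaps some $T\in\mathcal L$. We have
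$$\chi_S+\chi_T=\chi_{S\cap T}+\chi_{S\cup T}+2\eta,$$
where $\eta$ indicates the edges between $S\setminus T$ and $T\setminus S$. Taking the inner product with $y>0$ shows that $S\cap T,S\cup T\in\mathcal T$ and $\eta=0$. Each member of $\mathcal L$ that overlaps $S\cap T$ or $S\cup T$ also overlaps $S$, while $T$ overlaps neither. By the choice of $S$, both $\chi_{S\cap T}$ and $\chi_{S\cup T}$ are in the span. Then so is $\chi_S$, a contradiction. Hence $d\geq|F|-|\mathcal L|$.

By maximality, $\mathcal L$ contains $U\setminus\{r\}$ and all its singletons. Thus $\mathcal L$ is a rooted tree under inclusion, in which each non-singleton $S$ is partitioned by its $c_S\geq 2$ children. Let $F_S$ be the set of edges joining different children of $S$. Adding the cut equations of the children gives $2c_S=2+2y(F_S)$, so $y(F_S)=c_S-1$. Every edge of $F_S$ has weight less than $1$, so $|F_S|\geq c_S$. The sets $F_S$ and $\delta(r)$ are pairwise disjoint, and $\sum_S c_S=|\mathcal L|-1$. Therefore $|F|\geq|\delta(r)|+|\mathcal L|-1$, which gives (\ref{eq:dim}).
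\end{proof}

\section{The Partition Function Constraint}\label{sec:main}

We prove Theorem \ref{thm:main} by induction, for which we must let edges stand for paths. A {\bf network} is a loopless multigraph $N=(U,F)$ with $|U|\geq3$ and a positive integer {\bf length} $\ell_f$ on each edge. Fix an interaction $K$. For $y\in P(N)$, define
$$Z(N,y)=\int\prod_{f=\{u,v\}\in F}K^{\ell_f}(\sigma_u,\sigma_v)^{y_f}\ \prod_{v\in U}d\mu(\sigma_v).$$
We write $Z(N,y\mid\sigma_r=a)$ for the same expression with the spin at $r$ fixed to $a$ rather than integrated, and define $Z_x(W\mid\sigma_r=a)$ similarly. The {\bf total length} of $y$ is $\sum_f\ell_fy_f$.

\begin{prop}\label{prop:radii}
Let $N$ be a network with nonnegative integers $\rho_v$, $v\in U$, such that $\ell_f=\rho_u+\rho_v$ for every edge $f=\{u,v\}$. Let $\Lambda=2\sum_{v\in U}\rho_v$. Then for all $y\in P(N)$, $r\in U$, and spins $a$,
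$$Z(N,y\mid\sigma_r=a)\leq K^{\Lambda}(a,a).$$
\end{prop}

\noindent Theorem \ref{thm:main} will follow from two choices of the {\bf radii} $\rho_v$.

To prove Proposition \ref{prop:radii}, we alternate between decomposing $y$ into extreme points and contracting a 1-edge, until only triangles remain. A triangle of total length $j$ has partition function $\tr K^j$. The main point is to make \emph{every} triangle have total length $\Lambda$. Having the right length on average does not suffice: for positive semidefinite $K$ the function $j\mapsto\log\tr K^j$ is convex, so Jensen's inequality points the wrong way. The radii solve this problem, because the degree constraints then give all points of $P(N)$ the same total length. We therefore need a contraction that keeps the lengths in the form $\rho_u+\rho_v$.

The decomposition step is immediate. It plays the role that log-concavity of the determinant plays in \cite{GW}.

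\begin{lm}\label{lm:convex}
If $y=\sum_i\lambda_iy^{(i)}$ is a convex combination of points of $P(N)$, then
$$Z(N,y)\leq\prod_iZ(N,y^{(i)})^{\lambda_i}.$$
The same holds with the spin at one vertex fixed.
\end{lm}

\begin{proof}
Apply (\ref{eq:holder}), where $g_i$ is the integrand of $Z(N,y^{(i)})$.
\end{proof}

For the contraction step, we view a 1-edge as a path, choose a point on that path, and slide both endpoints to it. See Figure \ref{fig:slide}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8,every node/.style={font=\small}]
\tikzset{vertex/.style={shape=circle,draw,minimum size=1.4em,inner sep=0pt}}
\node[vertex] (p1) at (-1.6,1.2) {};
\node[vertex] (p2) at (-1.6,-1.2) {};
\node[vertex] (u) at (0,0) {$u$};
\node[vertex] (v) at (3.6,0) {$v$};
\node[vertex] (q1) at (5.2,1.2) {};
\node[vertex] (q2) at (5.2,-1.2) {};
\draw[dashed] (p1) -- node[above right] {$\ell_f$} (u);
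\draw[dashed] (p2) -- (u);
\draw[dashed] (q1) -- node[above left] {$\ell_g$} (v);
\draw[dashed] (q2) -- (v);
\draw[thick] (u) -- (v);
\fill (1.3,0) circle (2.5pt);
\node at (0.8,-0.35) {$s$};
\node at (2.3,-0.35) {$\ell_e-s$};
\node at (6.6,0) {$\longrightarrow$};
\node[vertex] (a1) at (8,1.2) {};
\node[vertex] (a2) at (8,-1.2) {};
\node[vertex] (w) at (10.9,0) {$w$};
\node[vertex] (b1) at (14.8,1.2) {};
\node[vertex] (b2) at (14.8,-1.2) {};
\draw[dashed] (a1) -- (w);
\draw[dashed] (a2) -- (w);
\draw[dashed] (b1) -- (w);
\draw[dashed] (b2) -- (w);
\node at (9.7,1.15) {$\ell_f+s$};
\node at (12.5,1.2) {$\ell_g+\ell_e-s$};
\end{tikzpicture}
\caption{The contraction in Lemma \ref{lm:slide}. Labels are lengths. The solid edge has weight $1$, and so do the dashed edges on each side taken together.}\label{fig:slide}
\end{figure}

\begin{lm}\label{lm:slide}
Let $N$ be a network on at least four vertices, let $y\in P(N)$, and let $e=\{u,v\}$ be a 1-edge. Let $s$ be an integer with $0\leq s\leq\ell_e$. Form $N'$ by deleting all edges between $u$ and $v$, adding $s$ to the length of each remaining edge at $u$, adding $\ell_e-s$ to the length of each remaining edge at $v$, and merging $u$ and $v$ into a vertex $w$. Let $y'$ be the restriction of $y$ to the edges of $N'$. Then $y'\in P(N')$, the total lengths of $y$ and $y'$ are equal, and
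$$Z(N,y)\leq Z(N',y').$$
The inequality also holds with the spin fixed at a vertex $r\notin\{u,v\}$.
\end{lm}

\begin{proof}
Any edge parallel to $e$ has weight zero. Let $F_u$ and $F_v$ be the sets of remaining edges at $u$ and at $v$, so that $y(F_u)=y(F_v)=1$. The vertex $w$ has degree $2$, and each cut of $N'$ is a cut of $N$. Hence $y'\in P(N')$. The total length changes by $-\ell_e+s\,y(F_u)+(\ell_e-s)\,y(F_v)=0$.

Fix all spins other than $\sigma_u$ and $\sigma_v$. For $f\in F_u\cup F_v$, let $\tau_f$ be the spin at the endpoint of $f$ outside $\{u,v\}$. For integers $i\geq0$, define
$$\Phi_i(a)=\prod_{f\in F_u}K^{\ell_f+i}(a,\tau_f)^{y_f},\qquad \Psi_i(b)=\prod_{f\in F_v}K^{\ell_f+i}(b,\tau_f)^{y_f}.$$
Write $(K^i\Phi)(c)=\int K^i(c,a)\Phi(a)\,d\mu(a)$ for $i\geq1$, and $K^0\Phi=\Phi$. Because $y(F_u)=1$, inequality (\ref{eq:holder}) gives, for $i\geq 1$,
$$(K^i\Phi_0)(c)=\int\prod_{f\in F_u}\left(K^i(c,a)K^{\ell_f}(a,\tau_f)\right)^{y_f}d\mu(a)\leq\Phi_i(c).$$
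The bound $K^i\Phi_0\leq\Phi_i$ is an equality for $i=0$. In the same way, $K^i\Psi_0\leq\Psi_i$. Factoring $K^{\ell_e}=K^sK^{\ell_e-s}$ and using the symmetry of $K$, we obtain
\begin{align*}
\iint\Phi_0(a)K^{\ell_e}(a,b)\Psi_0(b)\,d\mu(a)\,d\mu(b)
&=\int(K^s\Phi_0)(c)\,(K^{\ell_e-s}\Psi_0)(c)\,d\mu(c)\\
&\leq\int\Phi_s(c)\,\Psi_{\ell_e-s}(c)\,d\mu(c).
\end{align*}
The left side is the integral over $\sigma_u$ and $\sigma_v$ of the factors of $Z(N,y)$ involving those spins. The right side is the integral over $\sigma_w$ of the factors of $Z(N',y')$ involving $\sigma_w$. All other factors agree. Multiplying by them and integrating over the other spins, or over all of them except $\sigma_r$, completes the proof.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:radii})]
We use induction on $|U|$. If $U=\{r,u,v\}$, then the edges joining any two vertices have a common length and total weight $1$. Thus
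$$Z(N,y\mid\sigma_r=a)=\iint K^{\rho_r+\rho_u}(a,b)K^{\rho_u+\rho_v}(b,c)K^{\rho_v+\rho_r}(c,a)\,d\mu(b)\,d\mu(c)=K^\Lambda(a,a).$$

Now let $|U|\geq4$. The claimed bound does not depend on $y$, so by Lemma \ref{lm:convex} we may assume that $y$ is an extreme point. By Lemma \ref{lm:one}(i), there is a 1-edge $e=\{u,v\}$ with $r\notin\{u,v\}$. Apply Lemma \ref{lm:slide} with
$$s=\rho_v,\qquad \ell_e-s=\rho_u.$$
An edge from $u$ to another vertex $z$ now has length $(\rho_u+\rho_z)+\rho_v$, and an edge from $v$ to $z$ has length $(\rho_v+\rho_z)+\rho_u$. So $N'$ satisfies the hypothesis of the proposition with $\rho_w=\rho_u+\rho_v$, and $\Lambda$ is unchanged. By induction,
$$Z(N,y\mid\sigma_r=a)\leq Z(N',y'\mid\sigma_r=a)\leq K^\Lambda(a,a),$$
as required.
\end{proof}

We now prove the main theorem in a sharper form. The inequality holds for each value of a fixed spin, and the converse needs only the Ising model.

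\begin{thm*}[Theorem \ref{thm:main}, restated]
Let $x\in P_n$ and let $W$ be an interaction. Suppose that $W$ is completely positive or that the support of $x$ is bipartite. Then for every $r\in V$ and $a\in\Omega$,
\begin{equation}\label{eq:pinned}
Z_x(W\mid\sigma_r=a)\leq W^n(a,a),
\end{equation}
and hence $Z_x(W)\leq\tr W^n$. Conversely, suppose that a nonnegative $x\in\R^E$ satisfies (\ref{eq:PF}) for the completely positive matrices
$$W=t\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad t>0,\quad 0<\varepsilon<1.$$
Then $x\in P_n$.
\end{thm*}

\begin{proof}
Let $N$ be the support graph of $x\in P_n$. First suppose that $N$ is bipartite, and let $A$ be one of its two classes. Then $2|A|=x(E)=n$. Put $\rho_v=1$ for $v\in A$ and $\rho_v=0$ otherwise. Every edge has length $1$ and $\Lambda=n$, so Proposition \ref{prop:radii} with $K=W$ gives (\ref{eq:pinned}).

Next suppose that $W(a,b)=\int_{\Omega'}B(a,c)B(b,c)\,d\mu'(c)$ with $B\geq0$. On the disjoint union $\Omega\sqcup\Omega'$, define $K(a,c)=K(c,a)=B(a,c)$ for $a\in\Omega$ and $c\in\Omega'$, and let $K$ be zero elsewhere. Then $K^2$ equals $W$ on $\Omega\times\Omega$ and vanishes on $\Omega\times\Omega'$. Put $\rho_v=1$ for all $v$, so that every edge has length $2$ and $\Lambda=2n$. For $a\in\Omega$, restricting all spins to $\Omega$ and applying Proposition \ref{prop:radii} gives
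$$Z_x(W\mid\sigma_r=a)\leq Z(N,x\mid\sigma_r=a)\leq K^{2n}(a,a)=W^n(a,a).$$
In both cases, integrating over $a$ gives (\ref{eq:PF}).

For the converse, the displayed matrices are completely positive because they are nonnegative combinations of the identity and the all-ones matrix. For them, (\ref{eq:PF}) reads
$$t^{x(E)}\Bigl(2+\sum_{\emptyset\neq S\subsetneq V}\varepsilon^{x(\delta(S))}\Bigr)\leq t^n\bigl((1+\varepsilon)^n+(1-\varepsilon)^n\bigr).$$
Letting $t\to0$ and $t\to\infty$ shows that $x(E)=n$. At $t=1$ the right side is $2+O(\varepsilon^2)$ as $\varepsilon\to0$, so $x(\delta(S))\geq2$ for every nonempty $S\subsetneq V$. Finally, the $n$ degrees are each at least $2$ and sum to $2n$, so all of them equal $2$.
\end{proof}

\begin{rem}\label{rem:gauss}
On $\Omega=\R$ with Lebesgue measure, $W(a,b)=e^{-(a-b)^2/2}$ is completely positive, with $B(a,c)=(2/\pi)^{1/4}e^{-(a-c)^2}$. For $x\in P_n$, the Gaussian integral is
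$$Z_x(W\mid\sigma_1=0)=(2\pi)^{(n-1)/2}\det\left(L(x)_{-1}\right)^{-1/2}.$$
The determinant equals $n$ for a cycle, so (\ref{eq:pinned}) is exactly (\ref{eq:MT}). This recovers the main theorem of \cite{GW} without using \cite{OT}.
\end{rem}

\begin{rem}\label{rem:regular}
If $G$ is $d$-regular and $d$-edge-connected, then weight $2/d$ on each edge gives a point of $P_n$. This includes every connected vertex-transitive graph on $n\geq3$ vertices \cite{Mad}. So for any $\sigma$-finite spin measure on $\R^k$ and any $\beta\geq0$, the partition function of $e^{\beta\langle a,b\rangle}$ on $G$ is at most that of $e^{(d\beta/2)\langle a,b\rangle}$ on $C_n$.
\end{rem}

\section{Arbitrary Interactions}\label{sec:general}

For arbitrary $W$ and $x$, we would like to take $K=W$ and $\rho_v=1/2$ for all $v$. Lemma \ref{lm:slide} needs $s$ to be an integer, however, so we must round, and the points of $P(N)$ then have different total lengths. We make two changes. We impose the total length as one extra linear constraint, which Lemma \ref{lm:one}(ii) allows. We also round so that the error at a vertex grows only when two vertices with equal error are merged, as in the analysis of union by rank.

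Call a network {\bf $n$-balanced} if there are numbers $\rho_v\in\{\frac12,\frac32,\frac52,\dots\}$ and integers $k_v\geq0$ such that $\sum_{v\in U}2^{k_v}\leq n$ and
\begin{equation}\label{eq:bal}
\rho_u+\rho_v\leq\ell_f\leq\rho_u+\rho_v+k_u+k_v\qquad\text{for every edge }f=\{u,v\}.
\end{equation}

\begin{lm}\label{lm:round}
In Lemma \ref{lm:slide}, if $N$ is $n$-balanced, then $s$ can be chosen so that $N'$ is $n$-balanced.
\end{lm}

\begin{proof}
Name the endpoints of $e$ so that $k_u\geq k_v$. The number $\ell_e+\rho_v-\rho_u$ is an integer, so we may write it as $2s+\theta$ with $s$ an integer and $\theta\in\{0,1\}$. Since $\ell_e\geq\rho_u+\rho_v$, we have $0<2s+\theta<2\ell_e$, and so $0\leq s\leq\ell_e$. Set
$$\rho_w=\rho_u+s,\qquad k_w=\max\{k_u,k_v+1\}.$$
Then $2^{k_w}\leq2^{k_u}+2^{k_v}$, so the bound on $\sum 2^{k_v}$ is preserved.

It remains to check (\ref{eq:bal}) for the edges at $w$. For an edge $f=\{u,z\}$ of $N$, the new length exceeds $\rho_w+\rho_z$ by
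$$(\ell_f+s)-\rho_w-\rho_z=\ell_f-\rho_u-\rho_z\in[0,\,k_u+k_z].$$
For an edge $f=\{v,z\}$, the identity $\ell_e-s=\rho_w-\rho_v+\theta$ shows that the excess is
$$(\ell_f+\ell_e-s)-\rho_w-\rho_z=\ell_f-\rho_v-\rho_z+\theta\in[0,\,k_v+1+k_z].$$
Both intervals lie in $[0,k_w+k_z]$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:general})]
Call a distribution $p$ admissible if it has the mean and support described in the theorem. Convex combinations of admissible distributions are admissible. We prove the following claim by induction on $|U|$: if $N$ is $n$-balanced and $y\in P(N)$ has total length $n$, then there is an admissible $p$ such that
$$Z(N,y)\leq\prod_j\left(\tr K^j\right)^{p_j}\qquad\text{for every interaction }K.$$
The theorem is the case where $N$ is the complete graph on $V$, with $\ell_f=1$, $\rho_v=1/2$, and $k_v=0$.

Let $Q$ be the polytope of points of $P(N)$ with total length $n$. By Lemma \ref{lm:convex}, it suffices to prove the claim when $y$ is an extreme point of $Q$. The smallest face of $P(N)$ containing $y$ then has dimension at most one. Otherwise we could move from $y$ in two opposite directions within that face without changing the total length.

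If $|U|\geq4$, then $y$ has a 1-edge by Lemma \ref{lm:one}(ii). Lemmas \ref{lm:slide} and \ref{lm:round} give a smaller $n$-balanced network $N'$ and a point $y'\in P(N')$ of total length $n$, with $Z(N,y)\leq Z(N',y')$. Neither $N'$ nor $y'$ depends on $K$, so the claim follows by induction.

If $|U|=3$, then $P(N)$ is a product of three simplices, one for each class of parallel edges. Its extreme points are triangles, and adjacent extreme points differ in one edge. If $y$ is a triangle, then $Z(N,y)=\tr K^n$. Otherwise $y$ is a convex combination, with coefficients $\lambda$ and $1-\lambda$, of two triangles that differ only in the edge joining some pair $u,v$. Let $i\leq j$ be their total lengths, so that $\lambda i+(1-\lambda)j=n$. By Lemma \ref{lm:convex},
$$Z(N,y)\leq\left(\tr K^i\right)^{\lambda}\left(\tr K^j\right)^{1-\lambda}.$$
By (\ref{eq:bal}), $j-i\leq k_u+k_v$. Since $2^{k_u}+2^{k_v}\leq n$, we have $2^{k_u+k_v}\leq(n/2)^2$, and so $j-i\leq2\log_2n-2$. As $i\leq n\leq j$, the resulting distribution is admissible.
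\end{proof}

\section{Schatten Norms and Homomorphism Counts}\label{sec:app}

Let $x\in P_n$, and let $q$ be as in Theorem \ref{thm:holder}; note that $q\geq1$. Every nonnegative symmetric matrix $W$ satisfies
\begin{equation}\label{eq:schatten}
Z_x(W)\leq\|W\|_q^n.
\end{equation}
For bipartite supports this follows from Theorem \ref{thm:main}. Otherwise it follows from Theorem \ref{thm:general}: each $j$ in the support of $p$ is at least $q$, so $\tr W^j\leq\|W\|_j^j\leq\|W\|_q^j$, and $\sum_jjp_j=n$. The usual tensor power trick lets us pass from one matrix to many.

\begin{proof}[Proof (of Theorem \ref{thm:holder})]
We may ignore the edges with $x_e=0$, and assume that the remaining matrices are nonzero. Both sides are homogeneous of degree $x_e$ in $W_e$, so we may also assume that $\|W_e\|_q=1$. Let $T$ be the left side. We must show that $T\leq1$.

Let $\Omega$ be the disjoint union of the sets $\Omega_v$. Let $W$ be the symmetric matrix on $\Omega$ with blocks $W_e$ and $W_e^{\mathsf T}$ in positions $(u,v)$ and $(v,u)$ for each $e=\{u,v\}$ in the support of $x$, and zeros elsewhere. The triangle inequality gives $\|W\|_q\leq2|E|$. Each term of $T$ is a term of $Z_x(W)$, so (\ref{eq:schatten}) gives $T\leq(2|E|)^n$.

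Now replace each $\Omega_v$ by $\Omega_v^m$ and each $W_e$ by its $m$th tensor power. The norms remain $1$, and $T$ becomes $T^m$. Thus $T^m\leq(2|E|)^n$ for every $m$, and $T\leq1$.
\end{proof}

One direction of Theorem \ref{thm:hom} holds for all graphs. We prove it by turning a dual solution of the linear program into a target graph $H$.

\begin{prop}\label{prop:witness}
If a graph $G$ on $n\geq3$ vertices is not subtour-feasible, then $\hom(G,H)>\hom(C_n,H)$ for some graph $H$.
\end{prop}

\begin{proof}
If $G$ is disconnected, let $H$ consist of two nonadjacent looped vertices. Then $\hom(G,H)\geq4$ and $\hom(C_n,H)=2$.

Suppose that $G$ is connected. Consider minimizing $x(E)$ over all $x\geq0$ that are supported on $G$ and give every cut weight at least $2$. The singleton cuts show that $x(E)\geq n$, with equality only if $x\in P_n$. So the optimum is greater than $n$. By linear programming duality, there are rational numbers $z_S\geq0$, indexed by the nonempty sets $S\subsetneq V$, such that
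$$2\sum_Sz_S>n\qquad\text{and}\qquad\sum_{S:\,e\in\delta(S)}z_S\leq1\quad\text{for every edge $e$ of $G$}.$$
Clearing denominators gives an integer $D\geq1$ and a list $S_1,\dots,S_k$ of such sets, possibly with repeats, where $k>nD/2$ and each edge of $G$ lies in at most $D$ of the cuts $\delta(S_i)$. Taking complements as needed, we may assume that no $S_i$ contains vertex $1$.

Let $H_m$ have vertex set $\{0,1\}^m$, where two vectors are adjacent if they differ in at most $D$ coordinates. In particular, every vertex has a loop. Translations modulo $2$ are automorphisms of $H_m$, so it suffices to compare the numbers of homomorphisms that send vertex $1$ to the zero vector.

For $G$, choose coordinates $t_1<\dots<t_k$ and map each vertex $v$ to the indicator vector of $\{t_i:v\in S_i\}$. This is a homomorphism. It determines the chosen coordinates, because each $S_i$ is nonempty. So there are at least $\binom mk$ homomorphisms.

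For $C_n$, a coordinate that is nonzero at some vertex must change at least twice around the cycle, and there are at most $nD$ changes in all. Thus at most $j=\lfloor nD/2\rfloor$ coordinates are ever nonzero. For $m\geq j$, there are therefore at most $\binom mj2^{nj}$ homomorphisms. Since $j<k$, we can take $H=H_m$ for large $m$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:hom})]
Suppose that $G$ is bipartite and supports $x\in P_n$. Let $W$ be the adjacency matrix of $H$. Since $W$ has entries in $\{0,1\}$, the partition function $Z_x(W)$ counts homomorphisms to $H$ from the support of $x$, which is a spanning subgraph of $G$. By Theorem \ref{thm:main},
$$\hom(G,H)\leq Z_x(W)\leq\tr W^n=\hom(C_n,H).$$
The converse is Proposition \ref{prop:witness}. Subtour-feasibility can be decided in polynomial time by the ellipsoid method, with a minimum cut algorithm for separation.
\end{proof}

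\begin{rem}
Theorem \ref{thm:hom} is unchanged if $H$ must be loopless. Taking the categorical product of $H$ with a single edge removes its loops, multiplies $\hom(G,H)$ by at least $2$ for bipartite $G$, and multiplies $\hom(C_n,H)$ by at most $2$. For a subtour-feasible graph $G$ that need not be bipartite, (\ref{eq:schatten}) gives
$$\hom(G,H)\leq\hom(C_j,H)^{n/j}\qquad\text{for every even $j$ with }4\leq j\leq n+2-2\log_2n.$$
\end{rem}

\section{Conclusion}

Theorem \ref{thm:main} places the result of Gutekunst and Williamson \cite{GW} in a complete picture for one family of constraints. No completely positive partition function constraint can improve the subtour bound on any instance, and the family as a whole is exactly as strong as the subtour elimination constraints.

Theorem \ref{thm:hom} gives the subtour linear program a meaning in terms of counting. A graph $H$ with $\hom(G,H)>\hom(C_n,H)$ certifies that $G$ is not Hamiltonian, and for bipartite $G$ such a certificate exists precisely when the linear program is infeasible. By Remark \ref{rem:regular}, there is none for any connected bipartite vertex-transitive graph on at least three vertices, nor for the non-Hamiltonian $3$-connected cubic bipartite graphs of Ellingham and Horton \cite{EH}. Homomorphism bounds that use a Hamiltonian cycle only through $\hom(G,H)\leq\hom(C_n,H)$, such as Theorem 4.2 of Blekherman, Raymond, Razborov, and Wei \cite{BRRW}, extend to all bipartite subtour-feasible graphs.

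We leave open whether the logarithmic term in Theorem \ref{thm:general} can be removed, even for positive semidefinite interactions or for even $n$. If (\ref{eq:PF}) holds on $P_n$ for every interaction, then by Proposition \ref{prop:witness}, Theorem \ref{thm:hom} holds for all graphs. If it does not, then some spin system gives a convex constraint for the TSP that cuts off part of the subtour polytope.

\end{document}
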